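\documentclass[leqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}^{\downarrow}_{1}}
\newcommand{\Yd}{Y^{\downarrow}}

\begin{document}

\title{Recovering the Merged Blocks in General Coagulations of Poisson-Dirichlet Processes\thanks{\emph{Keywords and phrases.} Coagulation-fragmentation, conditional entropy, hierarchical Dirichlet process, Poisson-Kingman models, random Bernoulli convolutions, subset sums.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Ho, James and Lau (2006) study Poisson-Dirichlet mass partitions coagulated by a general law $Q$. We ask whether the ranked masses before and after the coagulation, observed exactly, reveal which blocks were merged. We answer this for $PD(0,\theta)$ and every law $Q$ on mass partitions with sum one, critical cases included. Let $q_1\ge q_2\ge\cdots$ be the unobserved frequencies drawn from $Q$, and let $k$ be the smallest maximizer of
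$$\theta\sum_{j\le k}q_j\log\frac{q_1+\cdots+q_k}{q_j}-(k-1).$$
If $k=1$, all groups of merged blocks can be recovered. Otherwise the $k$ most frequent groups form a core. The core as a whole and each group outside it can be recovered, but the core cannot be divided into its groups even when $q$ is known. For known $q$, the maximum divided by $\theta$ is exactly the conditional entropy of the label of a size-biased block, given the original masses and the labelled totals. A second criterion decides whether the grouping is the only one with the observed sums, and there is a regime where it is recoverable although infinitely many others fit. The recovery and uniqueness results extend to power tempered normalized Linnik models. For $PD(\alpha,\theta)$ with $0<\alpha<1$, no group can be recovered once there are at least two.
\end{quote}

\section{Introduction}

Let $P$ and $Q$ be laws on the set $\PP$ of nonincreasing sequences of nonnegative numbers with sum one. The coagulation of Pitman (1999) can be carried out as follows. Draw $X=(X_i)$ from $P$ and, independently, $q=(q_j)$ from $Q$. Given these, attach to the blocks of $X$ independent labels $\xi_1,\xi_2,\ldots$ with distribution $q$. Put $L=\{j:q_j>0\}$, and for $j\in L$ and $J\subseteq L$ put
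$$
Y_j=\sum_i X_i\one\{\xi_i=j\},\qquad S_J=\{i:\xi_i\in J\}.
$$
We call the sets $S_{\{j\}}$ the \emph{groups}. The law of the decreasing rearrangement $\Yd$ of $Y=(Y_j)$ is \emph{$P$ coagulated by $Q$}.

Pitman (1999) proved that $PD(\alpha,\theta)$ coagulated by $PD(\beta,\theta/\alpha)$ is $PD(\alpha\beta,\theta)$, and that the reverse transition is a fragmentation. Ho, James and Lau (2006) allow $Q$ to be a power tempered Poisson-Kingman law. They also give finite dimensional distributions for $PD(0,\theta)$ coagulated by a general $Q$, a case which their transform method does not readily handle. Their reverse kernel is computed on nested partitions of $\{1,\ldots,n\}$, where one sees which block lies inside which. The duality diagram itself, however, displays only $X$ and $\Yd$. This raises the question whether the two descriptions carry the same information, that is, whether one can draw the second arrow in
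\begin{equation}\label{diagram}
(X,q,\xi)\ \longrightarrow\ (X,\Yd)\ \dashrightarrow\ \mbox{the groups}.
\end{equation}
Each term of $\Yd$ is the sum of infinitely many terms of $X$, and the task is to find these terms.

We determine how much of the second arrow exists when $P=PD(0,\theta)$. Write $s_k=q_1+\cdots+q_k$ and
\begin{equation}\label{Phi}
\Phi=\max_{k\in L}\Big\{\theta\sum_{j\le k}q_j\log\frac{s_k}{q_j}-(k-1)\Big\}.
\end{equation}
If $\Phi>0$, define the \emph{core} to be $K=\{1,\ldots,k\}$, where $k$ is the smallest maximizer. If $\Phi=0$, put $K=\emptyset$. Theorem~\ref{main} shows that $(X,\Yd)$ almost surely determines $S_K$ and each group with a label outside $K$. It also shows that if $J$ contains some but not all labels of $K$, then every estimate of $S_J$ misplaces a positive fraction of the blocks, even with $q$ and $Y$ known. For fixed $q$, the label $\xi_1$ of a size-biased block has conditional Shannon entropy
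\begin{equation}\label{entropy}
H(\xi_1\mid X,Y)=\Phi/\theta .
\end{equation}

Recovery is not the same as uniqueness. Theorem~\ref{unique} shows that the true grouping is almost surely the only one with the observed sums if and only if $\theta s_k\log k\le k-1$ for all $k\in L$. For $q=(0.9,0.1)$, uniqueness fails above $\theta\approx1.44$, while recovery persists up to $\theta\approx3.08$. Theorem~\ref{PK} treats Poisson-Kingman laws whose small jumps are close to those of a gamma process, or are much more numerous. The first class contains the Linnik models of Ho, James and Lau, and the second contains $PD(\alpha,\theta)$ for $0<\alpha<1$.

The closest earlier work that we know of is Peres, Simon and Solomyak (2006). Answering a question of Arratia, they show that a fair random subsum of the scale invariant Poisson process on $(0,1)$ is absolutely continuous, given the points, exactly when $\theta\log2>1$. They note that the proof adapts to $PD(0,\theta)$, and they prove a general entropy criterion for such random series on the line. Proposition~\ref{density} below is a version in every dimension, with one condition for each partition of the labels. Its case of two labels is essentially theirs, and we follow their use of transversality, truncation and lower derivatives. Their results concern the law of the sum. We have not found the inverse problem (\ref{diagram}), the core, or formula (\ref{entropy}) in the literature.

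Our approach is to compare two labellings with nearly equal sums, and to follow the graph of the labels that they confuse as the blocks become smaller. The idea of following an increasing chain of subspaces through the scales, with an entropy condition for each, is taken from the work of Ford, Green and Koukoulopoulos (2023) on equal subset sums in logarithmic random sets. A supermodularity argument then reduces all the conditions to the single maximization (\ref{Phi}).

Related results on subset sums of cycle lengths, for uniform and Ewens permutations, are in Pemantle, Peres and Rivin (2016), Eberhard, Ford and Green (2017), Brito, Fowler, Junge and Levy (2018) and Burnette (2026). For further coagulation-fragmentation dualities see Dong, Goldschmidt and Martin (2006), James (2010) and Ho, James and Lau (2022).

\section{Construction of the Labelled Models and Their Cores}

A random element is \emph{recoverable} from some data if it is almost surely equal to a measurable function of the data. It is \emph{diffuse} given the data if its conditional law almost surely has no atoms, or equivalently if every measurable guess is wrong with probability one. Logarithms are natural, $q(A)=\sum_{j\in A}q_j$, and $e_j$ is the $j$-th coordinate vector.

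\subsection{Labelled $PD(0,\theta)$ models}

Fix $\theta>0$. Let $W_1,W_2,\ldots$ be independent exponential variables with mean $1/\theta$, and put
$$
T_n=W_1+\cdots+W_n,\qquad R_n=e^{-T_n},\qquad X_n=R_{n-1}-R_n .
$$
Then $(X_n)$ is a $PD(0,\theta)$ sequence in size-biased order; see Pitman (2006, ch.~3). We list $X$ in this order until Section~\ref{secPK}. Given the ranked masses, the size-biased permutation is independent of $q$ and of the labels of the ranked blocks. The order therefore has no effect on what is recoverable or diffuse, and $(q,\xi)$ remains independent of $X$.

Given $q$, the vector $Y$ is a Dirichlet process on $L$ with shape $\theta q$, by Sethuraman (1994). In particular the $Y_j$ are almost surely positive and distinct. Let $X^{(n)}$ and $Y^{(n)}$ be built from the shifted sequence $(W_{n+i},\xi_{n+i})_{i\ge1}$ in the same way as $X$ and $Y$. Then
\begin{equation}\label{shift}
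Y=\sum_{i\le n}X_ie_{\xi_i}+R_nY^{(n)} .
\end{equation}

For a nonempty $J\subseteq L$, let $X^J$ be the subsequence $(X_i)_{i\in S_J}$ divided by its sum. Let $\xi^J$ be its sequence of labels and $Y^J$ its vector of totals.

\begin{lem}\label{restrict}
Suppose that $q$ is fixed.
\begin{enumerate}
\item[(i)] $(X^J,\xi^J)$ is the labelled model with parameters $\theta q(J)$ and $(q_j/q(J))_{j\in J}$. It is independent of the event $\{\xi_1\in J\}$.
\item[(ii)] The conditional law of $\xi^J$ given $(X,Y,S_J)$ is its conditional law given $(X^J,Y^J)$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a Poisson process of masses $s$ with intensity $\theta s^{-1}e^{-s}ds$. Give each mass an independent label with law $q$ and an independent exponential clock of rate $s$. Normalizing the masses and listing them by increasing clock produces $(X,\xi)$. The points with labels in $J$ form the same construction with the stated parameters, independently of the other points. Given their masses and labels, their first clock is independent of their order, and is exponential with rate equal to their total mass. This gamma total is independent of the normalized labelled masses. So the first clock in $J$ is independent of $(X^J,\xi^J)$, which gives (i).

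Given $(X,S_J)$, the terms of $\xi^J$ are independent with law $q_j/q(J)$, and are independent of the remaining labels. Observing $Y$ amounts to observing $Y^J$ and a function of the remaining labels. This gives (ii).
\end{proof}

\subsection{The core}

In this subsection $q$ is any strictly positive probability vector on $L$, not necessarily ranked. For a finite family $\pi$ of disjoint nonempty subsets of $L$ with union $B$, put
$$
f(\pi)=f_q(\pi)=\theta\sum_{A\in\pi}q(A)\log\frac{q(B)}{q(A)}-(|\pi|-1).
$$
For a finite nonempty set $B$, let $f(B)$ be the value at the partition of $B$ into singletons. Thus $f(\{j\})=0$, and for any partition $\pi$ of a finite set $B$,
\begin{equation}\label{chain}
f(B)=f(\pi)+\sum_{A\in\pi}f(A).
\end{equation}
For a family of two sets, $f(\{A,A'\})=g(\theta q(A),\theta q(A'))-1$, where
$$
g(x,y)=(x+y)\log(x+y)-x\log x-y\log y .
$$
The function $g$ increases in each variable, and $g(x,0)=0$. Call a finite set $B$ with $|B|\ge2$ \emph{cohesive} if $f(\pi)>0$ for every partition $\pi$ of $B$ with at least two cells.

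\begin{lem}\label{core}
The function $f$ has a maximum $\Phi\ge0$ over finite nonempty sets. If $\Phi>0$, there is a maximizer $K=K(q)$ contained in every other maximizer. Put $K=\emptyset$ if $\Phi=0$. Then:
\begin{enumerate}
\item[(i)] If $A_1,\ldots,A_r$ are disjoint, finite and nonempty, then $\sum_if(A_i)\le\Phi$. The inequality is strict if $K\ne\emptyset$ and no $A_i$ contains $K$.
\item[(ii)] $K$ is cohesive if it is nonempty, and it contains every cohesive set.
\item[(iii)] $K=\{j:g(\theta q(K),\theta q_j)>1\}$. Hence, for ranked $q$, both $\Phi$ and $K$ agree with the definitions in the introduction.
\item[(iv)] If $p$ is a strictly positive probability vector on $L$ with $p_j=q_j$ for all $j\notin K(q)$, then $K(p)\subseteq K(q)$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $f(B)-1$ is $\theta q(B)\log q(B)$ plus an additive function of $B$. Convexity of $x\log x$ therefore gives
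\begin{equation}\label{super}
f(A\cup B)+f(A\cap B)\ge f(A)+f(B)\qquad\mbox{if }A\cap B\ne\emptyset .
\end{equation}
If $f(A)>0$, then $\theta q(A)\log|A|>|A|-1\ge\log_2|A|$, so $\theta q(A)>1/\log2$. Since $g(1/\log2,1/\log2)=2$, identity (\ref{chain}) gives
\begin{equation}\label{merge}
f(A\cup B)>f(A)+f(B)\qquad\mbox{if }A\cap B=\emptyset,\ f(A)>0,\ f(B)>0 .
\end{equation}
All but finitely many $j$ satisfy $g(\theta,\theta q_j)<1$. Removing such a $j$ from a set with at least two elements increases $f$, so the maximum exists. If $\Phi>0$, two maximizers intersect by (\ref{merge}), and their intersection is a maximizer by (\ref{super}). This defines $K$.

For (i), discard the sets with $f(A_i)\le0$. The claim is clear if at most one set remains, and follows from (\ref{merge}) otherwise.

By (i) and (\ref{chain}), a nonempty $K$ is cohesive. Next we claim that for finite $C$,
\begin{equation}\label{grow}
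f(B\cup C)>f(C)\qquad\mbox{if $B$ is cohesive, }B\cap C\ne\emptyset,\ B\not\subseteq C .
\end{equation}
Indeed, $f(B)-f(B\cap C)=f(\pi)>0$, where $\pi$ consists of $B\cap C$ and the singletons of $B\setminus C$, and (\ref{super}) applies. A cohesive set has $f>0$, so it meets $K$ by (\ref{merge}), and then lies in $K$ by (\ref{grow}). This proves (ii).

Statement (iii) is trivial for $K=\emptyset$. Otherwise it follows from $f(K\cup\{j\})\le f(K)$ for $j\notin K$, from $f(K\setminus\{j\})<f(K)$ for $j\in K$, and from the monotonicity of $g$.

For (iv) we may suppose that $K=K(q)$ and $B=K(p)$ are both nonempty. If they were disjoint, $B$ would be cohesive for $q$, contrary to (ii). Since $p(K)=q(K)$, identity (\ref{chain}) gives
$$
f_p(B\cup K)-f_p(K)=f_q(B\cup K)-f_q(K)\le0 .
$$
Now (\ref{grow}), applied to $p$, shows that $B\subseteq K$.
\end{proof}

\begin{rem}
Optimizing over partitions by means of (\ref{super}) is a standard device; see Narayanan (1991). It is the additional inequality (\ref{merge}) that forces a single core here.
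\end{rem}

\section{Coincidences of Subset Sums}

We first bound the probability that two given labellings have nearly equal sums. This bound is then used twice: to restrict the labellings that fit the data, and to describe the law of $Y$ given $X$.

Critical cases will be handled by the following consequence of the law of the iterated logarithm. If $Z_1,Z_2,\ldots$ are i.i.d., bounded and independent of $X$, and if $m\ge2$ and $\theta\,\E Z_1\le m-1$, then
\begin{equation}\label{LIL}
\liminf_{n\to\infty}n^{-1/2}\Big(\sum_{i\le n}Z_i-(m-1)T_n\Big)=-\infty\qquad\mbox{a.s.}
\end{equation}

\subsection{Coincidences for two words}

Let $a$ and $b$ be words of length $n$ in a finite alphabet $\mathcal A$. For $0\le i\le n$, let $\pi_i$ be the partition of $\mathcal A$ into the components of the graph with edges $\{a_h,b_h\}$, $h\le i$. Put $r_i=|\mathcal A|-|\pi_i|$, and call $i$ a \emph{pivot} if $r_i=r_{i-1}+1$. Let $\mathcal C_n(a,b)$ be the event that
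\begin{equation}\label{close}
\Big|\sum_{h\le n}X_h\big(\one\{a_h\in C\}-\one\{b_h\in C\}\big)\Big|\le2R_n
\end{equation}
for every $C\subseteq\mathcal A$.

\begin{lem}\label{trans}
For all words $a,b$ of length $n$,
$$
\E\Big[\one_{\mathcal C_n(a,b)}\exp\Big(\sum_{i\le n}r_{i-1}W_i\Big)\Big]\le(4\theta)^{r_n}.
$$
\end{lem}

\begin{proof}
For a pivot $i$, let $C$ be the cell of $\pi_{i-1}$ containing $a_i$. Let $F_i$ be $R_i/R_n$ times the indicator of (\ref{close}) for this $C$. The coefficient of $X_h$ in (\ref{close}) is $0$ for $h<i$ and $1$ for $h=i$. Also
\begin{equation}\label{ratio}
X_h/R_n=(e^{W_h}-1)\,e^{W_{h+1}+\cdots+W_n}.
\end{equation}
Hence $F_i$ is a function of $W_i,\ldots,W_n$. Given $W_{i+1},\ldots,W_n$, inequality (\ref{close}) confines $X_i/R_n$ to a fixed interval of length $4$. The density of $e^{W_i}-1$ is at most $\theta$, so the conditional density of $X_i/R_n$ is at most $\theta R_n/R_i$. Thus $\E[F_i\mid W_{i+1},\ldots,W_n]\le4\theta$.

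Integrating out the $r_n$ pivots in increasing order gives $\E\prod_iF_i\le(4\theta)^{r_n}$. Finally, the product of $R_i/R_n$ over the pivots is $\exp(\sum_{h\le n}r_{h-1}W_h)$.
\end{proof}

\subsection{Coincidences for labellings that fit the data}

A \emph{solution} is a sequence $b=(b_i)$ of labels with $\sum_iX_i\one\{b_i=j\}=Y_j$ for every $j\in L$. Its \emph{confusion graph} has vertex set $L$ and an edge $\{\xi_i,b_i\}$ whenever $\xi_i\ne b_i$.

An \emph{admissible family} is a finite family $\pi$ of at least two disjoint nonempty subsets of $L$, each finite or cofinite in $L$. There are countably many of these. We say that $b$ \emph{links} $\pi$ if two conditions hold. First, $\xi_i\in\bigcup\pi$ exactly when $b_i\in\bigcup\pi$. Second, the graph on $\pi$ obtained by joining the cell of $\xi_i$ to the cell of $b_i$, for all such $i$, is connected. With $N_A=\#\{i\le n:b_i\in A\}$, put
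$$
M_n(b,\pi)=\frac{(\sum_{A\in\pi}N_A)!}{\prod_{A\in\pi}N_A!},\qquad
\Lambda(b,\pi)=\liminf_{n\to\infty}\frac{\log M_n(b,\pi)-(|\pi|-1)T_n}{\sqrt n}.
$$
The next lemma says that a solution can link $\pi$ only if it has enough empirical entropy on $\pi$. The proof uses the method of types of Csisz\'ar and K\"orner (1981).

\begin{lem}\label{count}
Almost surely, $\Lambda(b,\pi)\ge0$ for every admissible $\pi$ and every solution $b$ that links $\pi$.
\end{lem}

\begin{proof}
Condition on $(q,\xi)$ and fix $\pi$, with $m$ cells. Code each label by its cell, or by $0$ if it lies outside $\bigcup\pi$. Let $a$ be the code of $\xi_1,\ldots,\xi_n$. Let $\mathcal W_n$ be the set of words of length $n$ in the alphabet $\pi\cup\{0\}$ with zeros at the same places as $a$. For $w\in\mathcal W_n$, let $M(w)$ be the number of words in $\mathcal W_n$ with the same letter counts as $w$. Then $\sum_w1/M(w)\le(n+1)^m$. By Lemma~\ref{trans}, the variable
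$$
U_n=\sum_{w\in\mathcal W_n}\frac{\one_{\mathcal C_n(a,w)}}{M(w)}\exp\Big(\sum_{i\le n}r_{i-1}(a,w)W_i\Big)
$$
has mean $O(n^m)$. By the Borel-Cantelli lemma, almost surely $U_n\le n^{m+2}$ for all large $n$.

Let $b$ be a solution that links $\pi$, and let $w$ be the code of $b_1,\ldots,b_n$. Then $w\in\mathcal W_n$ and $M(w)=M_n(b,\pi)$. The event $\mathcal C_n(a,w)$ occurs, because the blocks after the $n$-th have total mass $R_n$. Moreover $r_i=m-1$ for all large $i$. Keeping only this term of $U_n$ gives
$$
\log M_n(b,\pi)\ge(m-1)T_n-(m+2)\log n-c
$$
for all large $n$, where $c<\infty$ does not depend on $n$.
\end{proof}

\subsection{Finite dimensional distributions given the masses}

Let $q$ be fixed with $L=\{1,\ldots,m\}$, $2\le m<\infty$, and let $\mu_X$ be the conditional law of $Y$ given $X$. Its average over $X$ is the Dirichlet law with parameters $\theta q_j$. Lebesgue measure below is that of the hyperplane $\sum_jy_j=1$. We write $H(q)=-\sum_jq_j\log q_j$, and $\B(y,r)$ for the closed ball in the norm $\|y\|=\max_{C\subseteq L}|\sum_{j\in C}y_j|$.

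\begin{prop}\label{density}
Almost surely, $\mu_X$ is absolutely continuous if $K=L$, and singular otherwise. In both cases it has exact dimension $D=\theta H(q)-\Phi$, in the sense that $\log\mu_X(\B(y,r))/\log r\to D$ as $r\to0$ for $\mu_X$-almost every $y$.
\end{prop}

\begin{proof}
For a partition $\pi$ of $L$, put $r(\pi)=m-|\pi|$. Let $\ell_\pi(j)=-\log q(A)$ for $j\in A\in\pi$, and $H_\pi=\E\,\ell_\pi(\xi_1)$. By (\ref{chain}),
$$
\theta H_\pi+r(\pi)=f(\pi)+m-1=\theta H(q)-\sum_{A\in\pi}f(A).
$$
By Lemma~\ref{core}(i), the minimum of this quantity over $\pi$ is $D$. In particular $0<D\le m-1$.

\emph{Upper bound for the mass of a ball.} Let $0\le d\le m-1$ be such that
$$
\delta:=\min_{|\pi|\ge2}\Big\{H_\pi-\frac{d-r(\pi)}{\theta}\Big\}>0 .
$$
Every $d\in[0,D)$ qualifies, and so does $d=m-1$ when $K=L$. Fix $0<\varepsilon<\delta/(4m^2)$ and $c>0$. Let $G$ be the event that, for all $n$ and $\pi$,
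$$
|T_n-n/\theta|\le\varepsilon n+c,\qquad\Big|\sum_{i\le n}\ell_\pi(\xi_i)-nH_\pi\Big|\le\varepsilon n+c .
$$
Then $\Pe(G)\to1$ as $c\to\infty$. If $\xi'$ is an independent sequence of labels, (\ref{shift}) gives
\begin{equation}\label{moment}
\E\big[\one_GR_n^{-d}\mu_X(\B(Y,R_n))\big]\le\E\big[\one_GR_n^{-d}\one_{\mathcal C_n(\xi,\xi')}\big].
\end{equation}

We split the right side according to the path $(\pi_0,\ldots,\pi_n)$ generated by $\xi$ and $\xi'$. Let $t$ be the number of $i\le n$ with $|\pi_{i-1}|\ge2$. A path has fewer than $m$ pivots, all at most $t$, so there are $O((t+1)^m)$ paths with a given $t$, uniformly in $n$. For a given path, $\{1,\ldots,t\}$ splits into at most $m$ intervals on which $\pi_{i-1}$ is constant. Also $d-r_{i-1}\le0$ for $i>t$. Hence on $G$,
$$
R_n^{-d}\le\exp\Big(\sum_{i\le n}r_{i-1}W_i\Big)\exp\Big(\sum_{i\le t}\frac{d-r_{i-1}}{\theta}+2m^2(\varepsilon t+c)\Big).
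$$
To produce the path, $\xi'_i$ must lie in the same cell of $\pi_{i-1}$ as $\xi_i$ whenever $i$ is not a pivot. Given a sequence $\xi$ that satisfies the bounds in $G$, this has probability at most
$$
(\min_jq_j)^{-m}\exp\Big(-\sum_{i\le t}H_{\pi_{i-1}}+2m(\varepsilon t+c)\Big).
$$
Apply Lemma~\ref{trans} conditionally on $(\xi,\xi')$, and sum over paths. This bounds (\ref{moment}), uniformly in $n$, by a constant times
$$
\sum_{t\ge0}(t+1)^me^{-(\delta-4m^2\varepsilon)t}<\infty .
$$

Suppose $K=L$ and take $d=m-1$. By Fatou's lemma, and then letting $c\to\infty$, the lower derivative of $\mu_X$ with respect to Lebesgue measure is almost surely finite at $Y$. A measure whose lower derivative is finite almost everywhere with respect to itself is absolutely continuous; see Mattila (1995, Theorem~2.12).

For general $K$ and $d<D$, the Borel-Cantelli lemma gives $\mu_X(\B(Y,R_n))\le n^2R_n^d$ for all large $n$. Since $T_{n+1}/T_n\to1$, the lower local dimension at $Y$ is at least $D$.

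\emph{Lower bound for the mass of a ball.} Fix $\pi$, and condition on $X$ and on the cells of $\xi_1,\ldots,\xi_n$. By (\ref{shift}), $Y$ lies within distance $R_n$ of a given affine subspace of dimension $r(\pi)$. Its range is therefore covered by $O(R_n^{-r(\pi)})$ disjoint sets of diameter at most $R_n$. Those with conditional mass below $n^{-2}R_n^{r(\pi)}$ have total conditional mass $O(n^{-2})$. Hence, almost surely for all large $n$,
$$
-\log\mu_X(\B(Y,R_n))\le\sum_{i\le n}\ell_\pi(\xi_i)+r(\pi)T_n+2\log n .
$$
Dividing by $T_n$ and minimizing over $\pi$ shows that the upper local dimension is at most $D$.

If $K\ne L$, then $L$ is not cohesive, so we may choose $\pi$ with $|\pi|\ge2$ and $f(\pi)\le0$. The last display and (\ref{LIL}) give $\limsup_nR_n^{-(m-1)}\mu_X(\B(Y,R_n))=\infty$. The upper derivative of a finite measure is finite Lebesgue almost everywhere, so $\mu_X$ is singular.
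\end{proof}

\section{$PD(0,\theta)$ Coagulated by General $Q$}

We can now describe the second arrow in (\ref{diagram}). Define
$$
\zeta_i=Y_{\xi_i}\one\{\xi_i\notin K(q)\},\qquad i\ge1 .
$$
The sequence $\zeta$ records which blocks belong to the core. For every other block it records the mass into which that block was merged. We say that $J$ \emph{splits} $K$ if $K\cap J$ and $K\setminus J$ are both nonempty.

\begin{thm}\label{main}
Let $\theta>0$, and let $PD(0,\theta)$ be coagulated by any law $Q$ on $\PP$.
\begin{enumerate}
\item[(i)] The sequence $\zeta$ is recoverable from $(X,\Yd)$.
\item[(ii)] For every fixed $q$, $H(\xi_1\mid X,Y)=\Phi/\theta$.
\item[(iii)] Fix $q$ and $J\subseteq L$. If $J$ does not split $K$, then $S_J$ is recoverable from $(X,Y)$. If $J$ splits $K$, then $S_J$ is diffuse given $(X,Y)$. In that case there is a constant $c>0$ such that every measurable estimate $\widehat S=\widehat S(X,Y)$ satisfies
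$$
\liminf_{n\to\infty}\frac1n\,\#\big\{i\le n:i\in\widehat S\,\triangle\,S_J\big\}\ge c\qquad\mbox{a.s.}
$$
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
Call a solution $b$ \emph{regular} if it has two properties. Each label $j\in L$ has a limiting frequency $p_j>0$ in $b$, with $\sum_jp_j=1$. Moreover $\Lambda(b,\pi)<0$ for every admissible $\pi$ with $f_p(\pi)\le0$. These properties are preserved when the labels are renamed.

The true labelling is almost surely regular. Its frequencies are $q$. Given an admissible $\pi$ with union $B$, let $Z_i=\log(q(B)/q(A))$ if $\xi_i\in A\in\pi$, and $Z_i=0$ if $\xi_i\notin B$. A multinomial probability is at most one, so $\log M_n(\xi,\pi)\le\sum_{i\le n}Z_i$. Since $\theta\,\E[Z_1\mid q]-(|\pi|-1)=f_q(\pi)$, regularity follows from (\ref{LIL}).

Now work on the event of Lemma~\ref{count}, and let $b$ be a regular solution with frequencies $p$. Then $f_p(\pi)>0$ for every admissible $\pi$ that $b$ links. If $j$ is not isolated in the confusion graph, then $b$ links $\{\{j\},L\setminus\{j\}\}$, so $g(\theta,\theta p_j)>1$. This holds for only finitely many $j$, so every component of the graph is finite. The solution $b$ links every partition of a component into at least two cells. Hence each component with at least two vertices is cohesive for $p$, and lies in $K(p)$ by Lemma~\ref{core}(ii). It follows that
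\begin{equation}\label{agree}
\{i:b_i=j\}=\{i:\xi_i=j\}\qquad\mbox{for all }j\notin K(p).
\end{equation}
In particular $q_j=p_j$ for $j\notin K(p)$. Lemma~\ref{core}(iv), with the roles of $p$ and $q$ exchanged, gives
\begin{equation}\label{inside}
K(q)\subseteq K(p).
\end{equation}

Finally, let $(q',\xi')$ be a conditionally independent copy of $(q,\xi)$ given $(X,\Yd)$. The triple $(X,q',\xi')$ has the law of $(X,q,\xi)$, and its totals $Y'$ are a rearrangement of $Y$. Rename the labels of $\xi'$ by the unique bijection that matches $Y'$ to $Y$. The result is almost surely a regular solution, so (\ref{agree}) and (\ref{inside}) apply to it. By symmetry between the two copies, (\ref{inside}) is an equality. Then (\ref{agree}) gives $\zeta'=\zeta$. Two conditionally independent copies agree almost surely only if their conditional law is a point mass. So $\zeta$ is recoverable.
\end{proof}

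\begin{proof}[Proof of (ii)]
For fixed $q$, part (i) recovers $S_K=\{i:\zeta_i=0\}$ from $(X,Y)$, as well as $S_{\{j\}}=\{i:\zeta_i=Y_j\}$ for $j\notin K$. This proves (ii) when $K=\emptyset$.

Suppose next that $K=L=\{1,\ldots,m\}$. By Proposition~\ref{density}, $\mu_X$ has a jointly measurable density $\varphi(X,\cdot)$. By (\ref{shift}) and Bayes' rule, the conditional probability of the true value of $\xi_1$ given $(X,Y)$ is
$$
\varpi=q_{\xi_1}R_1^{-(m-1)}\,\frac{\varphi(X^{(1)},Y^{(1)})}{\varphi(X,Y)} .
$$
Put $V=\log\varphi(X,Y)$ and $V'=\log\varphi(X^{(1)},Y^{(1)})$. Then
$$
-\log\varpi=-\log q_{\xi_1}-(m-1)W_1+V-V'.
$$
The left side is nonnegative with mean at most $\log m$, so $V-V'$ is integrable. The variables $V$ and $V'$ are finite and have the same law. Clipping both to $[-N,N]$ gives a difference with mean zero that is dominated by $|V-V'|$. Letting $N\to\infty$ shows that $\E(V-V')=0$. Therefore
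$$
H(\xi_1\mid X,Y)=H(q)-(m-1)/\theta=\Phi/\theta .
$$

In general, put $F(J)=\theta q(J)\,H(\xi^J_1\mid X^J,Y^J)$, with $F(\emptyset)=0$. Since $\xi_1=\xi_1^J$ on $\{\xi_1\in J\}$, Lemma~\ref{restrict} gives
\begin{equation}\label{split}
\theta\,H(\xi_1\mid X,Y,S_J)=F(J)+F(L\setminus J).
\end{equation}
The function $f$ of the model restricted to $J$ is the original $f$ on subsets of $J$. The model restricted to $K$ therefore has core $K$, so $F(K)=\Phi$. The set $L\setminus K$ has no cohesive subset, so $F(L\setminus K)=0$. As $S_K$ is recoverable, (\ref{split}) with $J=K$ proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
If $J$ does not split $K$, then $S_J$ is a union of sets already recovered. Suppose that $J$ splits $K$. Part (ii), applied to the restricted models, shows that $F(J)$ is the maximum of $f$ over subsets of $J$, and likewise for $L\setminus J$. Lemma~\ref{core}(i) gives $F(J)+F(L\setminus J)<\Phi$. By (\ref{split}), revealing $S_J$ strictly reduces the conditional entropy of $\xi_1$. Hence $S_J$ is not recoverable.

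Let $u(X,Y)=\Pe(\xi_1\in J\mid X,Y)$ and $c=\E\min(u,1-u)$. Given the ranked masses, each block comes first in the size-biased order with positive probability, independently of the labels. If $c$ were zero, the membership in $S_J$ of every ranked block would therefore be recoverable. So $c>0$.

Let $\mathcal F_n=\sigma(X,Y,\xi_1,\ldots,\xi_n)$. By (\ref{shift}), this $\sigma$-field is generated by $(X^{(n)},Y^{(n)})$ together with $(W_i,\xi_i)_{i\le n}$. The latter variables are independent of the shifted sequence. Hence
$$
u_n:=\Pe(\xi_{n+1}\in J\mid\mathcal F_n)=u(X^{(n)},Y^{(n)}).
$$
The event that $\widehat S$ misplaces block $n+1$ belongs to $\mathcal F_{n+1}$. Given $\mathcal F_n$, it has probability at least $\min(u_n,1-u_n)$. The averages of these lower bounds converge to $c$ by the ergodic theorem. The strong law for bounded martingale differences completes the proof.
\end{proof}

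\begin{rem}
Relations (\ref{agree}) and (\ref{inside}) give a recovery rule that does not depend on $Q$. Among the regular solutions, choose one whose core has the fewest labels, and keep its groups outside that core.
\end{rem}

\begin{rem}
When $q$ has finitely many labels, Proposition~\ref{density} and Theorem~\ref{main}(ii) show that the dimension of $\mu_X$ is $\theta$ times the conditional mutual information of $\xi_1$ and $Y$ given $X$. This is the analogue of the projection entropy formula of Feng and Hu (2009) for self-similar measures. Here both sides are explicit. When $K=L$, the information equals $(|L|-1)/\theta$, whatever the frequencies.
\end{rem}

\subsection{$PD(0,\theta)$ coagulated by $PD(0,\nu)$ and by $PD(\beta,\eta)$}

Ho, James and Lau (2006, Section~7) consider $Q=PD(1/2,\eta)$ and $Q=PD(0,\nu)$. The latter gives the hierarchical Dirichlet process of Teh, Jordan, Beal and Blei (2006) with one restaurant. In that language, $X$ lists the masses of the tables and $\Yd$ those of the dishes, and the task is to say which dish each table serves.

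\begin{prop}
Let $Q=PD(\beta,\eta)$ with $0\le\beta<1$ and $\eta>-\beta$.
\begin{enumerate}
\item[(i)] If $\theta\le1/\log2$, then $K=\emptyset$. If $\theta>1/\log2$, then $0<\Pe(K=\emptyset)<1$.
\item[(ii)] Almost surely, as $\theta\to\infty$ with $q$ held fixed, $|K|\sim\eta\log\theta$ if $\beta=0$, and $|K|\sim Z(\theta\log\theta)^\beta$ if $\beta>0$. Here $Z=\lim_jjq_j^\beta\in(0,\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
We saw in the proof of Lemma~\ref{core} that $f(A)>0$ forces $\theta>1/\log2$, for any $q$. For such $\theta$, the set $\{1,2\}$ is cohesive when $q_1$ and $q_2$ are close to $1/2$. When $q_1$ is close to $1$, Lemma~\ref{core}(iii) excludes every $j\ge2$ from $K$, so $K=\emptyset$. Both events have positive probability by stick-breaking.

Every pair of labels is cohesive for large $\theta$, so $q(K)\to1$. For fixed $c>0$ it follows that $g(\theta q(K),c/\log\theta)\to c$. By Lemma~\ref{core}(iii), $K$ consists of the labels with $q_j>(1+o(1))/(\theta\log\theta)$. As $x\to0$, the number of $q_j>x$ is almost surely asymptotic to $\eta\log(1/x)$ if $\beta=0$, and to $Zx^{-\beta}$ if $\beta>0$; see Pitman and Yor (1997). This gives (ii).
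\end{proof}

\subsection{$PD(0,\theta)$ coagulated by equal frequencies}\label{uniform}

Let $q$ be uniform on $m\ge2$ labels. For a set with $l$ elements, $f=(\theta/m)\,l\log l-(l-1)$. This is convex in $l$ and vanishes at $l=1$. Hence $K=\emptyset$ if $\theta\log m\le m-1$, and $K=L$ otherwise. All groups are lost at the same value of $\theta$.

\begin{rem}
The groups cannot in general be recovered one at a time. Take $m=3$ and $\theta=1.7$. Since $2/\log3\approx1.82$, all three groups are recoverable from $(X,Y)$. Observing only $X$ and one total $Y_j$ is the model with frequencies $(2/3,1/3)$, whose threshold is $1/H(2/3,1/3)\approx1.57$. So each $S_{\{j\}}$ is diffuse given $(X,Y_j)$.
\end{rem}

\section{Uniqueness of the Grouping}

The recovery rule discards solutions that are not regular. We now determine when there are other solutions at all. Since the $Y_j$ are distinct, solutions correspond bijectively to groupings of the blocks whose ranked sums are $\Yd$.

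\begin{thm}\label{unique}
Let $X$ be $PD(0,\theta)$ and fix $q\in\PP$.
\begin{enumerate}
\item[(i)] If $\theta s_k\log k\le k-1$ for all $k\in L$, then almost surely $\xi$ is the only solution.
\item[(ii)] Otherwise there are almost surely infinitely many solutions.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose that $b\ne\xi$ is a solution. Let $B$ be a component of its confusion graph with at least two vertices. If $B$ has $m<\infty$ elements, then $b$ links the partition $\pi$ of $B$ into singletons, and
$$
\log M_n(b,\pi)\le\sum_{i\le n}\one\{\xi_i\in B\}\log m .
$$
Since $\theta q(B)\log m\le\theta s_m\log m\le m-1$, relation (\ref{LIL}) contradicts Lemma~\ref{count}.

If $B$ is infinite, choose $m\ge2$ with $\theta\log m\le m-1$. Let $\pi$ consist of $m-1$ singletons from $B$ and the rest of $L$. Then $b$ links $\pi$ and $\log M_n(b,\pi)\le n\log m$, which gives the same contradiction. Only countably many instances of (\ref{LIL}) have been used.

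(ii) Choose $k$ with $\theta s_k\log k>k-1$. We shall change only labels in $\{1,\ldots,k\}$. By Lemma~\ref{restrict}(i) we may thus assume that $L=\{1,\ldots,k\}$ and $\theta\log k>k-1$. Let $\Sigma(X)$ be the compact set of all vectors $\sum_iX_ie_{b_i}$ with $b_i\in L$. By Section~\ref{uniform} and Proposition~\ref{density}, applied to uniform labels, $\Sigma(X)$ almost surely has positive Lebesgue measure.

Consider the event that $\xi_i=i$ for all $i\le k$. Set $b_i=i+1$ for $i<k$ and $b_k=1$. By (\ref{shift}), these labels extend to a solution if
\begin{equation}\label{hit}
Y^{(k)}+\sum_{i\le k}\frac{X_i}{R_k}(e_i-e_{b_i})\in\Sigma(X^{(k)}).
\end{equation}
By (\ref{ratio}), the vector $(X_i/R_k)_{i\le k}$ has a strictly positive density on $(0,\infty)^k$. It is independent of $(X^{(k)},Y^{(k)})$ and of the labels. The linear map $z\mapsto\sum_iz_i(e_i-e_{b_i})$ takes $\R^k$ onto the hyperplane of vectors with sum zero, and its kernel contains $(1,\ldots,1)$. The sum in (\ref{hit}) therefore charges every subset of that hyperplane of positive measure. So with positive probability there is a solution with $b_1\ne\xi_1$.

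By ergodicity, almost surely the same holds for infinitely many shifts of $(W_i,\xi_i)_{i\ge1}$. If it holds for the $n$-th shift, there is a solution whose first disagreement with $\xi$ is at index $n+1$. These solutions are distinct.
\end{proof}

\begin{rem}
For $|L|\ge2$, uniqueness holds exactly for $\theta\le\theta_{\rm u}$, and complete recovery exactly for $\theta\le\theta_{\rm r}$, where
$$
\theta_{\rm u}=\min_{k\in L,\,k\ge2}\frac{k-1}{s_k\log k},\qquad
\theta_{\rm r}=\min_{k\in L,\,k\ge2}\frac{k-1}{\sum_{j\le k}q_j\log(s_k/q_j)} .
$$
If $q_1>q_2$, each denominator on the right is strictly smaller than its counterpart on the left, so $\theta_{\rm u}<\theta_{\rm r}$. For $\theta_{\rm u}<\theta\le\theta_{\rm r}$, infinitely many groupings fit the data, and the true one is the only regular one.
\end{rem}

\section{$PK(\rho,\gamma)$ Coagulated by General $Q$}\label{secPK}

We return to ranked sequences $X$. Let $\rho$ be the L\'evy density of a subordinator, with infinite total mass. The law $PK(\rho)$ is that of the ranked points of a Poisson process with intensity $\rho$, divided by their sum $T$. The law $PK(\rho,\gamma)$ of Pitman (2003) is obtained by conditioning on $T$ and giving $T$ the law $\gamma$. We assume that $\gamma$ is absolutely continuous with respect to the original law of $T$. This is the case for all power tempered models.

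\begin{thm}\label{PK}
Let $X$ have law $PK(\rho,\gamma)$, with $\gamma$ as above.
\begin{enumerate}
\item[(i)] Suppose that for some $0<\theta<\infty$,
$$
\int_0^1\big(\sqrt{s\rho(s)}-\sqrt\theta\,\big)^2\,\frac{ds}{s}<\infty ,
$$
and define $K$ using this $\theta$. Then $\zeta$ is recoverable from $(X,\Yd)$ for every $Q$. For fixed $q$, the set $S_J$ is diffuse given $(X,Y)$ whenever $J$ splits $K$, and both conclusions of Theorem~\ref{unique} hold.
\item[(ii)] Suppose that $s\rho(s)\to\infty$ as $s\to0$. Then for every fixed $q$ and every nonempty proper subset $J$ of $L$, the set $S_J$ is diffuse given $(X,Y)$.
\end{enumerate}
\end{thm}

\begin{proof}
Each conclusion says that certain events have probability one. It is therefore inherited when the law of $X$ is replaced by one that is absolutely continuous with respect to it. In particular we may assume that $X$ has law $PK(\rho)$.

We use the following classical criterion; see Brown (1971). If $\rho'>0$ and $\int(\sqrt\rho-\sqrt{\rho'})^2\,ds<\infty$, then the Poisson process with intensity $\rho$ is absolutely continuous with respect to the one with intensity $\rho'$. In case (i) this applies with $\rho'(s)=\theta s^{-1}e^{-s}$. So $PK(\rho)$ is absolutely continuous with respect to $PD(0,\theta)$, and Theorems~\ref{main} and~\ref{unique} give (i).

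For (ii), choose $j\in J$ and $l\in L\setminus J$. Choose $\theta$ so large that $\{j,l\}$ is cohesive, so that $J$ splits the core for this $\theta$. Put $\rho_1(s)=\min(\rho(s),\theta s^{-1}e^{-s})$, which satisfies the hypothesis of (i). Realize the masses as the union of independent Poisson processes with intensities $\rho_1$ and $\rho-\rho_1$. Let $(\tilde X,\tilde Y,\tilde S_J)$ be the objects built from the first process alone.

Reveal $\tilde X$, $\tilde Y$, the total mass of the first process, and the second process with all its labels. These data determine $(X,Y)$ and the places of the first process in the ranked list. The last two items are independent of the labels of the first process given $\tilde X$. So by (i), $\tilde S_J$ is diffuse given all the revealed data. A correct guess of $S_J$ from $(X,Y)$ would yield a correct guess of $\tilde S_J$ from these data, and hence has probability zero.
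\end{proof}

\subsection{$PD(\alpha,\theta)$ and power tempered normalized Linnik processes}

Let $0<\alpha<1$ and $\theta>-\alpha$. The law $PD(\alpha,\theta)$ is a power tempered model with $\rho(s)$ proportional to $s^{-1-\alpha}$, so Theorem~\ref{PK}(ii) applies. In particular, in Pitman's duality the two mass partitions do not determine any group, unless everything is merged into one block.

Now let $X$ itself have the law of $PD(\alpha,\theta)$ coagulated by $PD(0,\nu)$, with $\nu>0$. For $\theta=0$, Ho, James and Lau (2006, Sections~5.1 and~6) identify this law as $PK(l_{\nu,\alpha})$, where
$$
s\,l_{\nu,\alpha}(s)=\alpha\nu\sum_{k\ge0}\frac{(-\nu s^\alpha)^k}{\Gamma(1+k\alpha)}=\alpha\nu+O(s^\alpha)\qquad(s\to0).
$$
For $\nu>\theta/\alpha$ they identify it as a power tempering of the same model. For every $\theta>-\alpha$ it is absolutely continuous with respect to $PK(l_{\nu,\alpha})$, because $PD(\alpha,\theta)$ is absolutely continuous with respect to $PD(\alpha,0)$. The conclusions of Theorem~\ref{PK}(i) thus hold for any further coagulation of $X$, with parameter $\alpha\nu$ in (\ref{Phi}), whatever the value of $\theta$. In particular, all groups are recoverable for every $Q$ if and only if $\alpha\nu\le1/\log2$.

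\begin{rem}
All these results concern exactly observed masses and measurable recovery rules. We make no claim about efficient algorithms, or about the precision needed to place a given block.
\end{rem}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brito, G., Fowler, C., Junge, M. and Levy, A. (2018). Ewens sampling and invariable generation. \emph{Combin. Probab. Comput.} \textbf{27}, 853--891.

Brown, M. (1971). Discrimination of Poisson processes. \emph{Ann. Math. Statist.} \textbf{42}, 773--776.

Burnette, C. (2026). Invariant subsets and invariable generation of Ewens random permutations and cyclations. arXiv:2611.41875.

Csisz\'ar, I. and K\"orner, J. (1981). \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, New York.

Dong, R., Goldschmidt, C. and Martin, J. B. (2006). Coagulation-fragmentation duality, Poisson-Dirichlet distributions and random recursive trees. \emph{Ann. Appl. Probab.} \textbf{16}, 1733--1750.

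Eberhard, S., Ford, K. and Green, B. (2017). Invariable generation of the symmetric group. \emph{Duke Math. J.} \textbf{166}, 1573--1590.

Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. \emph{Comm. Pure Appl. Math.} \textbf{62}, 1435--1500.

Ford, K., Green, B. and Koukoulopoulos, D. (2023). Equal sums in random sets and the concentration of divisors. \emph{Invent. Math.} \textbf{232}, 1027--1160.

Ho, M.-W., James, L. F. and Lau, J. W. (2006). Coagulation fragmentation laws induced by general coagulations of two-parameter Poisson-Dirichlet processes. arXiv:math/0601608.

Ho, M.-W., James, L. F. and Lau, J. W. (2022). Inverse clustering of Gibbs partitions via independent fragmentation and dual dependent coagulation operators. arXiv:2211.11223.

James, L. F. (2010). Coag-Frag duality for a class of stable Poisson-Kingman mixtures. arXiv:1008.2420.

Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

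Narayanan, H. (1991). The principal lattice of partitions of a submodular function. \emph{Linear Algebra Appl.} \textbf{144}, 179--216.

Pemantle, R., Peres, Y. and Rivin, I. (2016). Four random permutations conjugated by an adversary generate $S_n$ with high probability. \emph{Random Structures Algorithms} \textbf{49}, 409--428.

Peres, Y., Simon, K. and Solomyak, B. (2006). Absolute continuity for random iterated function systems with overlaps. \emph{J. London Math. Soc.} \textbf{74}, 739--756.

Pitman, J. (1999). Coalescents with multiple collisions. \emph{Ann. Probab.} \textbf{27}, 1870--1902.

Pitman, J. (2003). Poisson-Kingman partitions. In \emph{Statistics and Science: A Festschrift for Terry Speed}, IMS Lecture Notes Monogr. Ser. \textbf{40}, 1--34.

Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. \textbf{1875}. Springer, Berlin.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} \textbf{25}, 855--900.

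Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} \textbf{4}, 639--650.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} \textbf{101}, 1566--1581.

\endgroup

\end{document}
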